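# Back-of-the-Envelope Throughputs Are Uncomputable in Idealized CSMA Networks with Hidden Nodes and Fixed-Length Packets

Claude

*Autonomous unpublished manuscript*

*Abstract*

**In an ideal CSMA network, as the ratio $c$ of mean countdown time to packet duration goes to zero, the link throughputs converge to numbers found by counting maximum independent sets. This is the back-of-the-envelope (BoE) method of Liew, Kai, Leung and Wong, who asked whether their approach extends to hidden nodes. This paper shows that, in two idealized models of hidden nodes, no algorithm finds the limit on general graphs. The links are identical and saturated, packets have fixed length, and countdowns are continuous random variables (uniform and exponential countdowns are both covered, with or without bounded exponential backoff). A hidden node acts either through one-way carrier sensing or by making an instantaneous RTS/CTS handshake fail. For every Turing machine we construct a finite network in which the throughput of one link tends to 1 if the machine halts, and to 0 otherwise. Every limit-computable number in $[0,1]$, including the uncomputable ones, is the limiting throughput of a link in some fixed network, and some networks have no limit at all. The computation uses no queues. It is stored in the timing offsets between packets.**

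*Keywords*: **CSMA; 802.11; hidden node; starvation; on-off process; undecidability.**

## 1. INTRODUCTION

Our subject is the prediction of link throughputs in carrier-sense multiple-access (CSMA) networks with hidden nodes. Without hidden nodes there is an explicit theory. If sensing is mutual and countdown collisions are neglected, an independent set $s$ of the contention graph transmits with stationary probability proportional to $c^{-|s|}$. The formula goes back to Boorstyn *et al.* [2]. Liew, Kai, Leung and Wong [1] showed that it holds for general countdown and transmission times (see also [3]). Letting $c\to0$ gives their BoE method: the throughput of a link is the fraction of maximum independent sets that contain it.

Ref. [1] asks whether this approach can be carried over to networks with hidden nodes. For such networks there are approximate models [4] and, recently, an exact Markov renewal analysis at given parameter values [5]. These do not provide a counterpart of BoE, that is, a rule that reads the limiting throughputs off the graph.

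We prove that **no such rule exists**, however much computing time it is allowed. The result is for saturated links with fixed-length packets and continuous countdowns, when hidden nodes act through one-way sensing or through the failure of an instantaneous handshake. Even distinguishing a link that starves in the limit from one that gets the whole channel is as hard as the halting problem. This is a worst-case statement: our networks are large, and we do not place them in the plane.

The mechanism is simple to describe. A clique of $j$ links is idle for about $c/j$ per packet. The offset between the packet boundaries of two cliques of equal size therefore has no drift, and it is remembered for about $1/c^2$ packets. Silencing one link of one clique moves the offset by a whole packet duration in about $1/c$ packets. So the offset is a real number that can be written much faster than it decays. Hidden nodes allow a network to read and write such numbers, with a precision that grows without bound as $c\to0$.

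The difficulty is that throughput is a long-run average taken at fixed $c$. Every component fails infinitely often, and there is no external clock or reset. The network has to recover from arbitrary states, and it has to stop computing before noise corrupts its data.

The **logical relationships of our results** are as follows. Section 2 gives the model and the main theorem. Section 3 builds gates, latches, clocks and phase comparators from links. The latches use the "island states" identified in [1]. Section 4 assembles these parts into a counter machine that restarts itself when it detects the noise level, and proves the theorem. Section 5 draws the consequences, including the fact that unequal transmit powers are enough to produce the phenomenon. Appendix A compares our results with earlier work and credits the ideas we borrow. Appendix B completes the analysis of the comparator.

## 2. NETWORK MODEL AND MAIN RESULT

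### 2.1 Ideal CSMA Links with Hidden Nodes

A **network** is a finite set of links with undirected **edges** and directed **arcs**. Links joined by an edge are **neighbors** and sense each other. An arc $j\to i$ joins two non-neighbors and makes $j$ a **blocker** of $i$. A link is **on** while it transmits, and **blocked** while one of its blockers is on.

Every packet occupies a time interval $[s,s+1)$. A link draws a countdown at time 0 and after each packet. The countdown runs at unit rate, but is frozen while a neighbor is on. We consider two meanings of an arc.

**Model S (one-way sensing):** The countdown is also frozen while the link is blocked. When it expires, the link transmits. This is the link model of [1] with asymmetric sensing.

**Model H (hidden interferer):** A link cannot sense its blockers, and they do not hear its RTS or CTS. When the countdown expires, the link attempts a handshake, which takes no time. If the link is blocked, the attempt fails and a new countdown is drawn. Otherwise the link transmits.

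A packet is **successful** if no blocker is on during it. Each countdown has length $c\,2^bU$, where $U$ is a fresh independent **draw** from a fixed distribution. The stage $b\in\{0,\dots,m\}$ is chosen by any fixed rule from the link's own record of successes and failures, with $b=0$ initially and after a successful packet. This includes binary exponential backoff, with or without a retry limit. We assume the following.

**Condition 1:** $U$ is positive, has mean 1 and no atoms, and $P(U<\eta)>0$ for all $\eta>0$.

**Condition 2:** For some $u_0$, we have $P(U>u+u_0)\le P(U>u)/2$ for all $u\ge0$.

The uniform distribution on $[0,2]$ and the exponential distribution both qualify. As in [1], neighbors almost surely never start together.

Let $Th_i^-(c)$ and $Th_i^+(c)$ be the lower and upper limits, as $T\to\infty$, of the fraction of $[0,T]$ that link $i$ spends on successful packets. Our results also hold if all packets are counted.

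### 2.2 Main Theorem

A **counter machine** has a finite control and finitely many nonnegative counters, initially zero. In each step it sees its control state and which counters are zero. It then changes state, changes each counter by at most one, and outputs a bit. It runs forever. Let $\beta_K$ be the average of its first $K$ output bits.

**Theorem 1:** From any counter machine one can effectively construct a network with a distinguished link $o$ that has the following property. Fix Model S or H, a distribution satisfying Conditions 1 and 2, and a backoff rule. Then there is a deterministic $\delta(c)$, tending to 0 as $c\to0$, such that for each sufficiently small $c$, almost surely,

$$\min_{K\in\mathcal K(c)}\beta_K-\delta(c)\;\le\; Th_o^-(c)\;\le\; Th_o^+(c)\;\le\;\max_{K\in\mathcal K(c)}\beta_K+\delta(c),$$

where $\mathcal K(c)$ is the set of integers between $\frac1{12}\log_2\frac1c$ and $\frac17\log_2\frac1c$.

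**Comment:** The network does not depend on $c$, the model, the distribution or the backoff rule. Shortening the countdowns makes the same network run the machine for longer.

## 3. BUILDING LOGIC AND CLOCKS FROM LINKS

### 3.1 Conventions

Throughout, $c$ is small and

$$n=6/c,\qquad \ell=(\log n)^2,\qquad D=n^{1/20},\qquad \Delta=D^2,\qquad \rho=D^3 .$$

Implicit constants may depend on the network, on $m$ and on the distribution of $U$.

The **history** consists of all past packet starts, packet ends and failed attempts. Given the history at a stopping time, the remaining parts of the current countdowns are independent. By Condition 2, each is at most $2^mu_0c$ with probability at least $1/2$, and has an exponential tail on that scale. We give each link two independent sequences of future draws, one used after packets and one after failed attempts.

Fix a time $t_0$, condition on the history at $t_0$, and consider the **horizon** $[t_0,t_0+n^2]$. "With high probability" (w.h.p.) means with conditional probability $1-o(1)$, **uniformly in $t_0$ and in the history**. All times mentioned lie in the horizon.

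Consider the countdowns remaining at $t_0$ and the next $n^4$ draws of each sequence. By Bernstein's inequality and a union bound, w.h.p.

$$\text{each countdown is at most }\ell c,\ \text{ and any } i \text{ consecutive draws sum to within }\ell\sqrt i\text{ of } i. \tag{1}$$

On this event those draws outlast the horizon.

A **signal** is a set of links, and it is on when at least one member is on. It is **high** on an interval if it is on throughout, **low** if it is off throughout, and **steady** in either case.

### 3.2 Gates and Latches

A **bundle** is a set of $k=1000$ links with no edges or arcs among them, all having the same neighbors and the same blockers. A single link pauses after each packet, but the pauses in a bundle soon cease to coincide.

**Lemma 1:** Let $Q$ be a bundle with blocker set $R$ and neighbor set $Q'$. W.h.p. the following holds for all $s<t$. If $R$ is low on $[s,t]$, and $Q'$ is off for a total time of at least $D+1$ in $[s,t]$, then $Q$ is on at $t$.

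**Proof:** Round $s$ up to an integer, which leaves a total time of at least $D$. Imagine the links of $Q$ running in isolation from time $s$, with the same draws. While $R$ is low, the real links follow this isolated run, except that they are all frozen whenever $Q'$ is on. It suffices to show that the isolated bundle is on at every elapsed time in $[D,n^2]$.

Fix $\tau\in[D,n^2]$. For one isolated link, let $e$ be the end of its first complete packet. Its later packets end at the times $e+i+c(U_1+\dots+U_i)$, where the $U$'s are independent of $e$. Under (1), the link can be off somewhere in $[\tau,\tau+c]$ only if one of these ends is within $(\ell+1)c$ of $\tau$, with

$$i=\tau/(1+c)+O(\ell).$$

By the Berry–Esseen theorem, this has probability $O(\ell/\sqrt D)$ for each such $i$. The resulting events for the $k$ links are conditionally independent. They therefore all occur with probability at most $(O(\ell^2/\sqrt D))^k\le n^{-20}$. A union bound over $O(n^2)$ values of $s$ and $O(n^3)$ intervals of length $c$ completes the proof. □

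A **gate** is a bundle without neighbors, whose blockers form its input signals. A **latch** is a pair of bundles $Q,Q'$ with all edges between them. Its *set* signal blocks $Q'$, its *reset* signal blocks $Q$, and its output is $Q$.

**Lemma 2:** The following hold w.h.p.

(a) For any fixed Boolean function $f$ of some signals, four layers of gates produce an output with this property. Whenever the inputs that are steady on $[t-5D,t]$ determine $f$, the output at $t$ has that value.

(b) If a latch's reset signal is low on $[s,t]$, and its set signal is high on a subinterval of length $D+2$, then its output is on at $t$. With set and reset interchanged, the output is off at $t$.

(c) If both signals are low on $[s,t]$, the output is steady on $[s+2D+2,t]$.

**Proof:** A gate is off at $t$ if some input is high on $[t-1,t]$. By Lemma 1, it is on at $t$ if all inputs are low on $[t-D-1,t]$. Thus it computes NOR.

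For (a), write $f$ as the OR of *all* conjunctions of literals that imply it. Use one layer for negations, one for the conjunctions, and two for the OR. If the steady inputs force $f=1$, some conjunction has only steadily true literals. If they force $f=0$, every conjunction has a steadily false literal.

In (b), $Q'$ is off for time $D+1$, so Lemma 1 applies. In (c), $Q$ and $Q'$ are never on together. One of them is therefore off for time $D+1$ in $[s,s+2D+2]$, and Lemma 1 keeps the other on afterwards. □

### 3.3 Clocks

A **clock** is a clique of 2, 3 or 6 links with no other neighbors, at least two of which have no blockers. Its idle periods are called **gaps**.

**Definition of Phase and Position:** During a packet, the phase of a clock is the starting time of that packet modulo 1. During a gap, it is the current time modulo 1. We fix a three-link clock $O$ without blockers. The position of a clock $X$ is

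$$X(t)=n\,(\text{phase of }X-\text{phase of }O),$$

a point on a circle of circumference $n$.

The phase is continuous and advances by exactly the idle time. Under (1), gaps last at most $\ell c$, so positions move by $O(\ell)$ per unit time. Displacements are measured along the path, as real numbers. A clock has **level** $j$ on an interval if $j$ of its links are unblocked throughout and the others are blocked throughout.

**Lemma 3:** Let $X\ne O$ be a clock.

(a) Under (1), if $X$ has level $j$ on $[s,t]$, its displacement is $(6/j-2)(t-s)$ up to an **error** $O(\ell\sqrt{t-s+1})$. If we know only that $j$ links are unblocked throughout, the upper bound still holds.

(b) There is a constant $C_1$ such that, given the history at any stopping time $s$, with probability at least $2/3$ all these errors, for all clocks and all subintervals of $[s,s+6n]$, are at most $C_1\sqrt n$.

(c) Let $s$ be a stopping time and let $n/2\le T\le n^2$. On the event that $X$ has level 3 on $[s,s+T]$, its displacement equals a random variable whose conditional distribution function is within $O(n^{-1/3})$ of a centered normal one with variance $\Theta(T)$. The same holds with any other three-link clock without blockers as the reference.

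Thus levels 2, 3 and 6 give **speeds** $+1$, $0$ and $-1$.

**Proof:** Let $I$ be the idle time of $X$ in $[s,t]$. Each unblocked link counts down for exactly time $I$, and all but $O(1)$ of its countdowns are at stage 0. By (1) it sends $I/c+O(\ell\sqrt{t-s+1})$ packets. At level $j$ this gives

$$jI/c+I=t-s+O(\ell\sqrt{t-s+1}).$$

If other links may also transmit, we get "$\le$" instead. Since $c(t-s)\le6\sqrt{t-s}$, it follows that $nI=6(t-s)/j$ up to the stated error. Subtracting the same expression for $O$ proves (a).

The errors in (b) are $O(\ell)$ plus a constant times the largest centered partial sum of the next $6n+2$ post-packet draws of a clock link. Kolmogorov's maximal inequality proves (b).

For (c), run the three unblocked links in isolation. Let $N(u)$ be the number of packets they have started when the idle time reaches $cu$. This is a sum of three independent delayed renewal counts. Apply the Berry–Esseen theorem to the partial sums of each. The distribution function of $N(u)$ is then within $O(\ell/\sqrt u)$ of the normal one with mean $3u$ and variance $3u\operatorname{Var}U$.

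The event $I>cu$ is sandwiched between events of the form $cu+N(u)<T\pm O(1)$. Hence $nI$ is normal with mean $6T/(3+c)$ and variance $\Theta(T)$, to accuracy $O(\ell/\sqrt T)$. The reference clock is independent and has the same approximation, so the means cancel. □

### 3.4 Comparing Phases

**Lemma 4:** For distinct clocks $X,Y,Z$, one can add links, none of which blocks or neighbors a clock, producing a latch output $[X,Y,Z]$ with the following property w.h.p. At every $t\ge t_0+\Delta$ at which the three positions are pairwise at least $\rho$ apart, the output is on exactly when, going forward around the circle from $X$, one meets $Y$ before $Z$.

We call this output a **comparator**.

**Proof:** Choose a link $x$ of $X$ that has no blockers. Add the following, all without neighbors:

- a link $q$, blocked by all links of $Y$ and all links of $X$ except $x$;
- a bundle $V$, blocked by $q$;
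- a link $r$, blocked by $x$, by $V$ and by all links of $Z$.

Add a second copy $q',V',r'$ with $Y$ and $Z$ interchanged. Finally, add a latch with reset signal $\{r\}$ and set signal $\{r'\}$.

Since $\Delta\ell=o(\rho)$, the positions stay $\rho/2$ apart on $[t-\Delta,t]$. In this interval no two of the clocks are idle together. Each packet of $X$ contains exactly one gap of $Y$ and one gap of $Z$, in the order of their positions.

*(i) In the order $X,Y,Z$, link $r$ is low on $[t-\Delta/2,t]$.* Suppose $r$ starts at a time $u\ge t-\Delta+D+3$. Then $Z$ is idle at $u$, and $x$ and $V$ are off.

Suppose first that $q$ is on at $u$. It started in the latest gap of $Y$, because the gap before that one ended before $u-1$. This latest gap lies in the same packet of $X$ as $u$ does. As $q$ was unblocked, that packet belongs to $x$. So $x$ is on at $u$, a contradiction.

Suppose instead that $q$ is off at $u$. Since $V$ is off, Lemma 1 shows that the last packet of $q$ ended at a time $e\ge u-D-1$. The links of $V$ are all off at $e$ and run freely on $[e,u]$. They are off at $u$, so $u-e$ is within $O(D\ell c)$ of an integer. But $Y$ was idle at $e-1$ and $Z$ is idle at $u$. Their positions are therefore within $O(D\ell)=o(\rho)$ of each other, again a contradiction.

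*(ii) In the order $X,Z,Y$, the latch bundle blocked by $r$ is off for a total time of at least $D+1$ in $[t-\Delta/2,t]$.* Lemma B1 in Appendix B supplies constants $M$ and $p>0$ with this property. In any window of length $M$, with conditional probability at least $p$, either the order or separation fails, or the bundle is off for time $1/2$.

Divide the horizon into such windows. The interval contains $\Theta(\Delta)$ of them. By Azuma's inequality, at least $2D+2$ succeed, except with probability $e^{-\Omega(\Delta)}$. A union bound over the first window covers all $t$.

In the order $X,Y,Z$, apply (i) to $r$ and (ii) to $r'$. Lemma 1 shows that the output is on. In the other order, the same argument shows that the opposite bundle is on, so the output is off. □

## 4. RUNNING A COUNTER MACHINE

### 4.1 The Controller

Besides $O$, the network has two more three-link clocks without blockers. We call these three clocks **markers**. It also has a two-link clock $h$, the **hand**, which moves at speed 1, and some six-link clocks called **registers**. We include a comparator for every ordered triple of clocks.

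Every control signal below is obtained by one application of Lemma 2(a) to latch outputs. We use only that the delays are $O(\Delta)$, a time in which positions move by $o(\rho)$. In particular, a comparator acts as a steady, correct input whenever its clocks are pairwise $2\rho$ apart.

We study the **observation period**

$$\mathcal I=[t_0+n^{1.9},\;t_0+n^{1.9}+n\ell].$$

By Lemma 3(c), the markers are pairwise $2n^{0.9}$ apart at its start, except with probability $O(n^{-0.05})$. By Lemma 3(a), they then move by $O(\ell^2\sqrt n)$ during $\mathcal I$, and so stay $n^{0.9}$ apart.

Name the two markers other than $O$ so that $0<A<B<n$. A steady comparator tells which is which, so the logic can use these names. The signals

$$E_1=[O,h,A],\qquad E_2=[A,h,B],\qquad E_3=[B,h,O]$$

indicate which of three **sectors** contains the hand. On each revolution, the hand is within $2\rho$ of a given marker only during an interval of length $O(\rho)$.

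A **lap** ends when the hand first reaches $B$ on a new revolution. Each lap lasts $n+O(\ell\sqrt n)$, so $\mathcal I$ contains $(1+o(1))\ell$ laps.

**Lemma 5:** Any finite automaton whose inputs are comparators can be implemented so that the following hold w.h.p., from the third lap of $\mathcal I$ onward.

(a) A bank of latches displays one state throughout each lap, except in its first and last $O(\rho)$ time units.

(b) The state of the next lap is the successor of this state under some input word. In that word, every comparator whose clocks are pairwise $\rho^2$ apart at the end of the lap has its correct value.

**Proof:** Encode the states so that every bit pattern represents one. To copy a bit $d$ into a latch during sector $i$, use the set signal $E_i\wedge d$ and the reset signal $E_i\wedge\neg d$.

Whatever $d$ does, Lemma 2(c) makes the latch steady from $O(\rho)$ after the sector ends until $O(\rho)$ before it next begins. Suppose also that $d$ is steady from a time $s$, when the hand is in the sector and at least $3\rho$ from its ends, until the hand is $3\rho$ past the sector. Then Lemma 2(b) shows that the latch displays this value from $s+O(\Delta)$ until $O(\rho)$ before the sector next begins.

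Use three banks. In sector 1, bank 1 copies bank 3. In sector 2, bank 2 copies bank 1 and the inputs. In sector 3, bank 3 copies the successor state computed from bank 2.

Each bank is steady from $O(\rho)$ into the following sector until well after that sector ends. So all copying between banks is correct. An input with margin $\rho^2$ is steady long enough to be copied correctly. Any other input leaves some definite value in bank 2. Bank 3 is the required display. □

### 4.2 Operations on Registers

In a register, two links have no blockers, one is blocked by a first control signal, and three are blocked by a second. The logic can therefore select speed $+1$, $0$ or $-1$. In each lap, the automaton gives each register $X$ one of three commands:

- **Rest:** use speed 0.
- **Halve:** use speed $-1$ if $[O,h,X]$ and $[O,X,B]$ are both on, and speed 0 otherwise.
- **Load:** use speed $+1$ if $[O,X,A]$ is on, and speed $-1$ otherwise.

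Let the **noise** $\varepsilon$ of a lap be $\rho^2$ plus the largest error of Lemma 3(a) within it. Thus $\varepsilon=O(\ell\sqrt n)$. We represent positions slightly behind $O$ by negative numbers.

**Lemma 6:** W.h.p. the following hold in all laps covered by Lemma 5.

(a) Rest changes a position by $O(\varepsilon)$.

(b) Halve takes a position $X\in[-n^{0.8},A+n^{0.8}]$ to $\min(X,X/2)+O(\varepsilon)$.

(c) Two successive Load laps take any position at distance at least $\rho^2$ from $O$ to $A+O(\rho\ell)$.

**Proof:** An exceptional interval of length $O(\rho)$ causes a displacement $O(\rho\ell)=o(\rho^2)$. With Lemma 3(a), this proves (a).

Under Halve, three links are always unblocked, so the register moves forward by at most its error. The hand consequently gains on it at rate at least 1, up to the errors of Lemma 3(a), and is within $2\rho$ of it for time $O(\rho)$.

Suppose $X\ge C\varepsilon$, with $C$ a large constant. Outside a bounded number of exceptional intervals, the register rests until the hand reaches $O$, moves toward the hand at unit speed until they meet, and then rests. They meet at $X/2+O(\varepsilon)$.

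If $X<C\varepsilon$, the register ends below $X+O(\varepsilon)$. It also rests whenever it is below $-2\rho$, because $[O,X,B]$ is then off. Consider the last time it is at or above $-2\rho$, or the start of the lap if there is no such time. This shows that it ends above $\min(X,0)-O(\varepsilon)$, which proves (b).

In (c), the initial exceptional interval leaves the register at least $\rho^2/2$ from $O$. It then moves away from $O$ and toward $A$ at unit speed whenever it is more than $2\rho$ from $A$. Errors can set it back by at most

$$\sup_{u\ge0}\big(O(\ell\sqrt{u+1})-u\big)=O(\ell^2),$$

and the exceptional intervals at the ends of laps by $O(\rho\ell)$. So it comes within $2\rho$ of $A$ in time $n+o(n)$, and stays within $O(\rho\ell)$ of $A$ thereafter. □

### 4.3 The Program

Counter $i$ uses two registers, $X_i$ and $Y_i$. The value $v$ is represented by

$$Y_i/X_i\approx4^v/2. \tag{2}$$

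Halving $X_i$ twice increments the counter, and halving $Y_i$ twice decrements it. The comparator $[O,Y_i,X_i]$ tests for zero.

One more register, $W$, is shrunk faster than the others. It reaches the noise level first, and its crossing of $O$ triggers a restart. The automaton works in **rounds** of five laps, of two kinds.

**Restart round:** Load all registers in laps 1 and 2. Halve $W$ and every $Y_i$ in lap 3. Put the machine's control in its initial state.

**Step round:** Halve $W$ in laps 1 to 4. Perform one step of the machine, using the zero tests read at the end of the preceding round, and doing the required halvings in laps 1 and 2.

All unspecified commands are Rest. In particular, every register rests in lap 5. At the end of each round the automaton reads $[O,W,A]$. It does a step round next if the reading is on, and a restart round otherwise.

The link $o$ has no neighbors. Its blocking signal is off during step rounds whose output bit is 1, and on during all other rounds, apart from the exceptional times in Lemma 5.

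A **run** is a restart round together with the step rounds that follow it. From now on we disregard the first ten laps of $\mathcal I$.

The **core** of a lap is the interval of length $n-2n^{0.55}$ that begins $n^{0.55}$ after the lap does. A resting register has level 3 throughout the core. In the remainder of the lap it moves by $O(\ell n^{0.275}+\rho\ell)\le\rho^2$.

**Lemma 7:** W.h.p., every run that begins in $\mathcal I$ begins with all registers at least $\rho^2$ from $O$.

**Proof:** The preceding lap is a Rest lap. A register that finishes it within $\rho^2$ of $O$ had level 3 on the core and finished the core within $2\rho^2$ of $O$. By Lemma 3(c), this has probability $O(\rho^2/\sqrt n+n^{-1/3})=O(n^{-1/5})$ for each lap. There are $O(\ell)$ laps. □

**Lemma 8:** W.h.p., $\mathcal I$ contains no more than $0.13\log_2n$ consecutive step rounds.

**Proof:** By Lemma 5(b), a step round can begin only if $-\rho^2\le W\le A+\rho^2$. By Lemma 6, it ends with a position

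$$W'\le W/16+O(\varepsilon), \tag{3}$$

where $\varepsilon$ is the largest noise in the round. The same bound holds after its first four laps, with the noise of those laps. Hence $W\le O(\ell\sqrt n)$ after $\lceil\frac18\log_2n\rceil$ consecutive step rounds, and this persists while step rounds continue.

Let $g=\lceil\log_{16}\ell\rceil$, and let $C_2$ be a large constant. Call a group of $5(g+1)$ consecutive laps *lucky* if both of the following hold:

- all errors in its first $5g+4$ laps are at most $C_1\sqrt n$;
- on the core of its last lap, $W$ either does not have level 3 or has displacement at most $-C_2\sqrt n$.

Apply Lemma 3(b) to $g+1$ successive stretches of at most five laps, and then apply Lemma 3(c). Given the past, a group is lucky with probability $\Omega(2^{-g})=\Omega((\log n)^{-1/2})$.

Among $\lceil(\log n)^{3/4}\rceil$ successive groups, therefore, none is lucky with probability at most $\exp(-\Omega((\log n)^{1/4}))$. This is $o(1/\ell)$, so w.h.p. there is a lucky group for every choice of the first lap.

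Suppose a lucky group consists of $g+1$ step rounds and begins with $W\le O(\ell\sqrt n)$. By (3), $W\le C\sqrt n$ when its last lap begins, where $C$ does not depend on $C_2$. Take $C_2=C+2$. The last lap is a Rest lap, so it ends with $W\le-\sqrt n$, and a restart follows.

The number of consecutive step rounds is thus at most $\frac18\log_2n+O(g(\log n)^{3/4})$. This is less than $0.13\log_2n$ for large $n$. □

**Comment:** Lemmas 7 and 8 assume nothing about the initial contents of the registers or latches. This is why the network recovers from every failure.

**Proof of Theorem 1:** Consider a run contained in $\mathcal I$. By Lemmas 6 and 7, its restart round produces $X_i=A$ and $Y_i=W=A/2$, up to $O(\ell\sqrt n)$.

By Lemma 8 the run has $K\le0.13\log_2n$ step rounds. If all halvings were exact, the registers $X_i$ and $Y_i$ would stay at least

$$\tfrac12A\,4^{-K}\ge\tfrac12n^{0.64}.$$

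The accumulated error is $O(\ell^2\sqrt n)$. By induction over the rounds, (2) holds up to a factor $1+o(1)$, and every zero test has a margin greater than $\rho^2$. The run therefore executes the first $K$ steps of the machine correctly.

After $j\le0.09\log_2n$ steps we have

$$W=\tfrac12A\,16^{-j}+O(\ell^2\sqrt n),$$

and the main term lies between $\frac12n^{0.54}$ and $A/2$. So $[O,W,A]$ is read as on. Hence $K\ge0.09\log_2n$, and $K\in\mathcal K(c)$ for small $c$.

All rounds have length $(5+o(1))n$. Link $o$ sends successfully for a fraction $1-o(1)$ of a step round with output 1, and is on for a fraction $o(1)$ of any other round. Its throughput over the run is therefore $\beta_K+o(1)$.

The discarded laps and the incomplete runs at the two ends of $\mathcal I$ occupy $O(\log n)=o(\ell)$ laps. So, w.h.p., the throughput over $\mathcal I$ is within $o(1)$ of a convex combination of the $\beta_K$ with $K\in\mathcal K(c)$. Call an observation period with this property *good*.

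Finally, fix $c$ and divide all time into periods of length $n\ell$. Apart from finitely many initial periods, each is good with conditional probability $1-o(1)$, given the history $n^{1.9}$ before it begins. Split the periods into finitely many residue classes, so that successive periods in a class are more than $n^{1.9}+1$ apart. Apply the strong law for bounded martingale differences in each class. Almost surely, the long-run fraction of periods that are not good is at most $o(1)$. □

## 5. IMPLICATIONS AND APPLICATIONS

We say that a link has **limiting throughput** $\theta$ if $Th^-(c)$ and $Th^+(c)$ are almost surely within a deterministic $o(1)$ of $\theta$ as $c\to0$. Unless stated otherwise, the results below hold for either model, every distribution satisfying Conditions 1 and 2, and every backoff rule of subsection 2.1.

*Detecting starvation* – A principal use of BoE in [1] is to identify starved links. With hidden nodes this cannot be done in general.

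**Corollary 1:** No algorithm, given a network and a link whose limiting throughput is promised to exist and to be 0 or 1, can always decide which.

**Proof:** A counter machine can simulate any Turing machine [6]. Let it output 0 until the Turing machine halts, and 1 thereafter. Then $\beta_K\to1$ if the Turing machine halts, and $\beta_K=0$ for all $K$ otherwise. Apply Theorem 1. □

*Possible values* – BoE always gives a rational number. A real number is **limit-computable** if it is the limit of a computable sequence of rationals, with no bound required on the rate. Chaitin's halting probability is an uncomputable example.

**Corollary 2:**

(a) Every limit-computable $\theta\in[0,1]$ is the limiting throughput of a link in some network.

(b) In some network, the throughput of a link tends to 0 along one sequence $c\to0$ and to 1 along another.

(c) For exponential countdowns with $m=0$, the limiting throughputs are exactly the limit-computable numbers in $[0,1]$.

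**Proof:** (a) Let $\theta_j\to\theta$ be a computable sequence of rationals in $[0,1]$. The machine repeatedly outputs blocks of $j$ bits containing $\lfloor j\theta_j\rfloor$ ones. It does so by transferring the stored numbers of ones and zeros between counters, one unit per step.

In parallel, on other counters, it computes the corresponding numbers for $j+1$. When these are ready, it switches to them at the end of a block by changing the roles of its counters. Every length is used at least once, so the block in progress at step $K$ has length $O(\sqrt K)$. Hence $\beta_K\to\theta$.

(b) Let the machine output zeros and ones in alternating stretches, the $i$th being at least $i$ times as long as all earlier stretches together. For large $i$, choose $c$ so that $\mathcal K(c)$ lies in the second half of the $i$th stretch.

(c) The process regenerates whenever all links are off. With $L$ links, this happens within unit time from any state with probability at least $e^{-L/c}$. The throughput is thus a ratio of two expectations over a regeneration cycle, with explicit tail bounds. For rational $c$, each finite sequence of packet starts and ends contributes an integral of an explicit function over a rational polyhedron. So the throughput at $c=1/j$ is computable uniformly in $j$, and any limit is limit-computable. The converse is (a). □

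*Sensitivity to the packet-length distribution* – Suppose that countdowns and packet lengths are both exponential, and $m=0$. Every network is then a finite Markov chain. Its throughputs are rational functions of $c$, and their limits are computable rationals. So the shape of the packet-length distribution, which has no effect in [1], here determines whether the limit can be computed at all.

*Unequal transmit powers* – Suppose that link $i$ senses link $j$ when $P_jg_{ij}\ge1$, where $P_j$ is a transmit power and the gains $g_{ij}=g_{ji}$ are symmetric. If the powers are equal, there are no arcs and BoE applies.

**Theorem 2:** In Model S, Theorem 1 and Corollaries 1 and 2 hold for networks that arise from a symmetric gain matrix and at most eleven power levels.

**Proof:** We first remove all directed cycles of arcs. After each latch output $Q$, insert $k$ single links, called *hubs*. Each hub is a neighbor of its own bundle of *leaves*, and $Q$ blocks all the leaves. Wherever $Q$ was an input to the logic, use the set of hubs instead.

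If $Q$ is high on $[t-\Delta,t]$, the leaves are off after the first time unit. The hubs then run in isolation, and the proof of Lemma 1 shows that some hub is on at $t$.

Suppose that $Q$ is low on $[t-\Delta,t]$, and consider one hub. If its leaves were all off for $5\ell^2$ time units, then by (1) the hub's countdowns in that time would total more than $\ell c$. The leaves count down at the same times, so one of them would have started. Leaf packets therefore keep the hub off for a total time $\Omega(\Delta/\ell^2)>D+1$. By Lemma 1 its leaf bundle is on at $t$, so the hub is off.

Thus the insertion only adds a delay $\Delta$, which section 4 allows.

Hubs have no blockers and leaves block nothing. A longest path of arcs now passes through a hub, four gates, a register, $q$, $V$, $r$, a latch and a leaf. It has eleven links. We can therefore assign eleven power levels so that $P_j>P_i$ on every arc $j\to i$. Put $g_{ij}=1/P_j$ on such an arc, $g_{ij}=1/\min(P_i,P_j)$ on an edge, and $g_{ij}=0$ otherwise. □

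## 6. CONCLUSIONS

With mutual sensing and no hidden nodes, the limiting throughputs of an ideal CSMA network are found by counting. We have shown that, with fixed-length packets and either model of hidden nodes considered here, no algorithm finds them on all graphs. An extension of BoE must restrict the topology, change the model, or give up correctness in the limit.

Our results are worst-case and asymptotic, and they do not say that approximations are poor in typical deployments. They also do not cover handshakes of positive duration, or basic access without a handshake, where a hidden node destroys a packet but does not prevent it. Whether the limit is computable for basic access with exponential backoff, or for planar path-loss models, is not settled here.

## APPENDIX A: PRIOR RESULTS IN COMPARISON WITH THIS PAPER

Sun, Lin and Zhou [5] compute throughputs for arbitrary undirected sensing graphs and directed interference graphs, in a slotted model with a given packet length. Their state records the offsets between transmissions, so its size grows as packets become long. Their analysis concerns fixed parameters in a different model. Ours shows that such offsets can prevent any finite description of the limit.

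Gamarnik [7] and Gamarnik and Katz [8] proved undecidability results for constrained random walks and queueing networks. Both use unbounded coordinates or queues as counters. Our links are saturated, and with uniform countdowns every state variable is bounded.

Non-convergent or computationally complex limits at zero temperature or zero noise are known for infinite lattices, through the work of Chazottes and Hochman [9], Gayral, Sablik and Taati [10], and Marsan and Sablik [11]. The idea that less noise permits a longer computation is present there. In those systems the extra memory comes from more lattice sites, whereas our network is finite and fixed. Braverman, Grigo and Rojas [12] showed that a fixed amount of noise restores computability for broad classes of dynamical systems. This agrees with the proof of Corollary 2(c).

Several design ideas are borrowed. Maass [13] stored numbers in phase differences between oscillators, in noiseless networks of spiking neurons. Encoding discrete memory by repeatedly scaling real variables is standard for hybrid systems [14, 15]. The use of all implicants in Lemma 2 is the classical method of hazard-free switching design [16], and Lemma 5 is a version of multiphase clocking. What this paper adds is the realization of these ideas by identical CSMA links with random countdowns, the phase comparator, and the noise-triggered restart that yields a statement about long-run throughput.

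## APPENDIX B: COMPLETION OF THE COMPARATOR PROOF

We use the notation of Lemma 4. Let $P$ be the latch bundle blocked by $r$.

**Lemma B1:** There are constants $M$ and $p>0$ such that, for small $c$ and given the history at any time $s$, with probability at least $p$ one of the following happens in $[s,s+M]$:

(i) at some time the clocks fail to be pairwise $\rho/2$ apart in the order $X,Z,Y$;

(ii) $P$ is off for a total time of at least $1/2$.

**Proof:** We prescribe a bounded number of draws, and show that they force (ii) unless (i) occurs. We use (1) from time $s$, which costs $o(1)$ in probability.

*Step 1: Producing regular blocks.* Let $x'\neq x$, $y$ and $z$ be links without blockers in $X$, $Y$ and $Z$, respectively. Call the remaining links of these clocks, other than $x$, *slow*. There are at most 14 slow links.

By Condition 1, choose $\eta'\le10^{-4}$ and $\eta\le\eta'/3$ so that $U$ has positive probability in both $[\eta',2\eta']$ and $[\eta,2\eta]$. Put $J=\lfloor3\eta'/\eta\rfloor$.

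Require the current countdowns of $x,x',y,z$ to be at most $u_0c$. Require the next $M+1$ post-packet draws to be:

- in $[\eta',2\eta']$ for $x$;
- in $[\eta,2\eta]$ for $x'$, $y$ and $z$;
- at least 1 for the slow links and for the links of $V$ and $P$.

For fixed $M$, this event has conditional probability bounded away from zero.

An idle time $u_0c$ now admits only boundedly many packets in each of the three clocks. So after a time bounded independently of $M$, the links $x,x',y,z$ are all using prescribed draws. From then on, every gap of these clocks lasts at most $2\eta c$, and each slow link starts at most $1+2\eta(M+1)$ packets.

Divide the rest of the window into blocks of length $10J$. Call a block *regular* if no slow link is on during it. There are at least $333\eta M-O(1)$ blocks, and slow packets meet at most $56\eta M+O(1)$ of them. By taking $M$ large, we get as many regular blocks as we wish.

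Inside a regular block, the gaps of $Y$ and $Z$ have lengths in $[\eta c,2\eta c]$. Successive packets of $x$ are separated by at least one, and at most $2\eta'/\eta+1$, packets of $x'$. They are therefore between 2 and $J$ packets of $X$ apart.

*Step 2: Silencing the bundles.* A packet of $q$ begun in one gap of $Y$ ends before the next gap begins. The same holds for $r$ and $Z$. Say that $q$ is *prompt* in a block if it starts in every gap of $Y$ inside the block throughout which it is unblocked. Define promptness of $r$ in the same way, using $Z$. We show that a regular block in which both are prompt gives (ii).

Let $(f,F)$ be $(q,V)$ or $(r,P)$. Suppose that two consecutive starts $u<u'$ of $f$, inside a regular block, are $j$ gaps apart, where $2\le j\le J$. Suppose also that no neighbor of $F$ is on in $[u+1,u']$. We claim that

$$F\text{ is low on }[u'+J\ell c,\;u'+1). \tag{B1}$$

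Indeed, $j\le u'-u\le j+2\eta(J+1)c<j+c$. Each link of $F$ is off at $u+1$ and then runs freely until $u'$. Its $j$th packet would be preceded by $j-1$ packets and at least one fresh countdown of length at least $c$. It could not start before $u+j+c>u'$. So the link starts at most $j-1$ packets before $u'$, and they end by $u+j+J\ell c\le u'+J\ell c$. It is blocked on $[u',u'+1)$. This proves (B1).

If $q$ is prompt, it starts once during each packet of $x$, and never during a packet of $x'$. From its second start on, (B1) applies to $V$. Because the order is $X,Z,Y$, the next gap of $Z$ lies in the next packet of $X$, which belongs to $x'$. By the separation of the positions, this gap also lies in the interval (B1). Thus $r$ is unblocked throughout it.

If $r$ is also prompt, it starts in the packet of $X$ that follows the second packet of $x$, and again in the one that follows the third. It never starts during a packet of $x$. Let $u$ be its last start before the third packet of $x$, and $u'$ its first start after it. These are between 2 and $J$ gaps apart.

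If a neighbor of $P$ is on in $[u+1,u']$, then $P$ is off for that neighbor's whole packet. Otherwise (B1) applies to $P$. Either way, (ii) holds.

*Step 3: Making $q$ and $r$ prompt.* In Model S, require also that their current countdowns are at most $2^mu_0c$, and that their next $M+1$ draws are less than $2^{-m}\eta$. Once either link is using these draws, it is prompt in regular blocks.

Every regular block offers $q$ an unblocked gap of length at least $\eta c$. By Step 2, every regular block in which $q$ is prompt offers one to $r$. So both are prompt after at most $2(2^mu_0/\eta+2)$ regular blocks. Choose $M$ to provide more than this number.

In Model H, condition on the draws of all links other than $q$ and $r$. Choose $\eta''$ with $2^{m+1}\eta''<\eta$ and $P(\eta''\le U\le2\eta'')>0$.

The starting time $v$ of a gap of $Y$ is known one time unit in advance. At time $v-2^mu_0c$, link $q$ is either sending a packet that ends by $v$, or has a countdown that expires by $v$ with probability at least $1/2$. Suppose that the packet or countdown does end by $v$, and that the next $\lceil2^mu_0/\eta''\rceil+1$ draws of $q$ lie in $[\eta'',2\eta'']$. Attempts before $v$ fail because $Y$ is on, and successive attempts are less than $\eta c$ apart. So $q$ makes an attempt in $[v,v+\eta c)$.

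This event therefore has conditional probability at least some constant $p_1>0$. The same holds for $r$ and the gaps of $Z$. As long as (i) has not occurred, the short time intervals involved are disjoint. By successive conditioning, with probability at least $p_1^{2M+2}$, either (i) occurs or these attempts are made for all gaps in the window that begin after $s+1$. In the latter case both links are prompt in every regular block after that time. □
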